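# Only Affine Flatness Is Invariant For Deep Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks that compute the same function generalize equally well, so a measure of flatness meant to explain generalization should not distinguish them. Dinh et al. (2017) showed that the usual measures fail this test, and many replacements have followed. This paper determines all continuous functions of the weights and the Hessian that pass it, for deep rectified networks at interpolating minima of the squared loss. They are exactly those that use the Hessian only along affine changes of the input and output. The proof identifies the perturbations of a function that are available in every network computing it. Besides the affine ones, these are given by derivations of the real field, which contribute nothing when the weights are floating-point numbers. If a measure must also be invariant to piecewise affine preprocessing of an input of dimension at least two, all it retains of the Hessian is the mean and variance of the labels.

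## 1 Introduction

The flatness of a minimum is one of the oldest proposed explanations of generalization in neural networks (Hochreiter & Schmidhuber, 1997; Keskar et al., 2017). Dinh et al. (2017) objected that *observationally equivalent* parameters, which define the same prediction function, can differ arbitrarily in flatness. Their examples rescale consecutive layers of a rectified network.

Much subsequent work has designed measures that withstand such rescalings (Liang et al., 2019; Tsuzuku et al., 2020; Kwon et al., 2021; Petzka et al., 2021). Other approaches equip the parameter space with a metric (Jang et al., 2022; Kristiadi et al., 2023) or divide it by a symmetry group (Dong & Cheng, 2026). Meanwhile, particular measures continue to be tested against further transformations, one at a time (Opazo, 2026; Mason-Williams et al., 2026).

However, rescaling is a small part of observational equivalence, even within one architecture (Grigsby et al., 2023; Gegenfurtner et al., 2026). We ask what survives all of it: *which information in the Hessian can be read from every network that computes a given function?*

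Some information does survive. An affine change of the input can be absorbed by the first layer, a fact that Petzka et al. (2021) and Ma & Ying (2021) use to relate flatness to robustness. An affine change of the output can be absorbed by the last layer. We prove the converse: a continuous invariant measure can use nothing else (Theorem 5). We then treat discontinuous measures (Theorem 6), and the second concern of Dinh et al., the choice of input representation (Theorem 7).

The model for such a classification is Čencov's (1982) characterization of the Fisher metric by its invariance. The closest work on rectified networks is that of Grigsby et al. (2022), who study the dimension of the space of first-order perturbations of a network and show that it can differ between equivalent parameters. We compute the intersection of these spaces (Theorem 3). To our knowledge, neither this intersection nor the class of invariant measures was known. Our construction borrows the view of a rectified network as a gated linear network (e.g. Saxe et al., 2022), and the idea, going back to von Staudt and used by Mnëv (1988), of forcing arithmetic relations through geometric coincidences.

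## 2 Definitions of flatness and invariance

We consider fully connected networks $f_\theta:\mathbb R^d\to\mathbb R$ with biases, rectifier $\sigma(z)=\max(z,0)$, at least one hidden layer and a linear output layer. A parameter $\theta$ carries its architecture with it, and "weights" includes biases. Two parameters, possibly of different architectures, are *equivalent* if they compute the same function on $\mathbb R^d$.

An input is *regular* for $\theta$ if no hidden preactivation vanishes there. We only consider parameters for which almost every input is regular, which excludes a null set in each architecture. The regular inputs form finitely many open *activation regions*, on each of which $f_\theta$ is affine.

A *dataset* is a finitely supported probability measure $\mu$ on regular inputs. If the labels are the values of $f_\theta$, then $\theta$ is a global minimum of half the mean squared error, with Hessian
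$$H(\theta,\mu)=\int \nabla_\theta f_\theta(x)\,\nabla_\theta f_\theta(x)^T\,d\mu(x).$$
For other labels this is the Gauss–Newton matrix.

**Definition 1.** A *flatness measure* is a real function $\Phi(\theta,H)$ of a parameter and a positive semidefinite matrix of matching size. It is *continuous* if it is jointly continuous for each architecture. Writing $\Phi(\theta,\mu)$ for $\Phi(\theta,H(\theta,\mu))$, we call it *invariant* if
$$\Phi(\theta,\mu)=\Phi(\theta',\mu)$$
whenever $\theta,\theta'$ are equivalent and $\mu$ is regular for both.

The dependence on $\theta$ allows any normalization by the weights. The spectral norm, the trace, relative flatness and the second-order forms of $\epsilon$-sharpness and adaptive sharpness are all flatness measures in this sense.

**Definition 2.** Let $\zeta$ be the vector of the $d^2+d+2$ functions $x_l\,\partial_kf$, $\partial_kf$, $f$ and $1$, and let $\mathcal A(f)$ be their span. The *affine Hessian* is
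$$G(f,\mu)=\int\zeta\zeta^T\,d\mu .$$

This is the Hessian of the loss along the family $(1+s)f(x+Ax+v)+r$. Every network computing $f$ realizes that family by changing its first and last layers. Hence $G$ can be computed from $\theta$ and $H$.

## 3 Tangent spaces of deep rectified networks

**Definition 3.** The *tangent space* $T_\theta$ is the span of the functions $x\mapsto\partial f_\theta(x)/\partial\theta_k$. For a space $T$ of functions, $T^2$ is the span of the products of two of its elements. Functions equal almost everywhere are identified.

Knowing $H(\theta,\mu)$ amounts to knowing the integrals of the elements of $T_\theta^2$. We therefore look for what these spaces have in common as $\theta$ ranges over equivalent parameters.

### 3.1 Directions that every network contains

A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(st)=sD(t)+tD(s)$. Derivations vanish on algebraic numbers, and can be prescribed freely on algebraically independent numbers (Lang, 2002, VIII.5). Let $Df$ be obtained from $f$ by replacing each affine piece $a\cdot x+b$ with $(Da)\cdot x+Db$, and set
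$$\mathcal I(f)=\mathcal A(f)+\{Df: D\text{ a derivation}\}.$$

**Theorem 1.** *Every $\theta$ computing $f$ satisfies $\mathcal I(f)\subseteq T_\theta$. If its weights are algebraic, then $\mathcal I(f)=\mathcal A(f)$. If they are algebraically independent, then $\mathcal I(f)=T_\theta$.*

*Proof.* We have seen that $\mathcal A(f)\subseteq T_\theta$. On an activation region, $a$ and $b$ are polynomials in $\theta$ with integer coefficients. Therefore
$$Df=\sum_k D(\theta_k)\,\frac{\partial f_\theta}{\partial\theta_k},$$
and all three claims follow. ∎

### 3.2 Switched networks

To remove the other directions, we compute one affine piece in several ways. Suppose that $f$ has slope $1$ on one region and slope $2$ on another. Take two units of slope $1$. Use the first alone at one point of the first region, the second alone at another point of it, and both together in the second region. A perturbation of these units that keeps $f$ affine on the first region must then change the second slope twice as much as the first.

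The difficulty is that the neurons that do the switching have weights too. We will confine their effect to one known direction at each point.

**Definition 4.** A *switching scheme* for $\theta$ consists of:

- distinct regular inputs $p_1,\dots,p_n$, called *probes*;
- for each *stage* $k=0,\dots,7$, finitely many affine maps $\Gamma_{kq}$, called *gates*, from $\mathbb R^d$ to $\mathbb R$ if $k=0$ and from $\mathbb R$ to $\mathbb R$ otherwise;
- *switches* $g^i_{kq}\in\{0,1\}$, such that each stage has a gate that is on at all probes.

We require the recursion
$$z^i_{-1}=x,\qquad z^i_k=\sum_q g^i_{kq}\,\Gamma_{kq}(z^i_{k-1})$$
to end with $z_7^i$ equal to the affine piece of $f_\theta$ at $p_i$. We write $P^i_k$ for the product of the slopes of the stages after $k$.

**Theorem 2.** *Given a switching scheme for $\theta$, there are an equivalent $\theta'$, for which the probes are regular, and pairwise non-proportional affine functions $h_1,\dots,h_n$ with the following property. For each $\varphi\in T_{\theta'}$ there are affine maps $\dot\Gamma_{kq}$, independent of $i$, such that near every $p_i$*
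$$\varphi\;\in\;\sum_{k}P_k^i\sum_q g^i_{kq}\,\dot\Gamma_{kq}(z^i_{k-1})\;+\;\mathbb R h_i. \tag{1}$$

*Proof.* Write $f=f_\theta$. The constant $M$ is chosen anew each time a formula is used, large in terms of what has already been built. A value $v$ is carried through a layer by a *wire*,
$$v=\sigma(v+M)-\sigma(-v-M)-M,$$
whose first neuron is active and whose second is inactive at all probes. Here "inactive" means that the preactivation is strictly negative.

*Recognizing the probes.* Order the probes so that some linear form $t$ is strictly decreasing on them. For $i<n$, choose $t(p_i)>t_i>t(p_{i+1})$ and put $h_i=(t-t_i)/(t(p_i)-t_i)$. Put $h_n=1$. With $0<\eta<1/n$, define successively
$$s_i=\sigma\Big(h_i-M\sum_{m<i}s_m\Big),\qquad S=\sum_i s_i,\qquad e_i=\sigma(s_i-\eta S).$$
By induction, $s_i=h_i$ near $p_i$, and $s_i$ is inactive at every other probe. Likewise $e_i=(1-\eta)h_i$ near $p_i$, and $e_i$ is inactive at every other probe. Since $h_n=1$, we have $S>0$ everywhere.

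*Running the scheme.* Put $z_{-1}=x$ and $E_{kq}=\sum_i(1-g^i_{kq})e_i$. For $M'$ large in terms of $M$, define
$$z_k=\sum_q\Big[\sigma\big(\Gamma_{kq}(z_{k-1})+M-M'E_{kq}\big)-\sigma\big(M-M'E_{kq}\big)\Big].$$
At $p_i$, the two neurons of a gate are both active if $g^i_{kq}=1$, and both inactive otherwise. So $z_k=z_k^i$ near $p_i$, and $z_7=f$ on an open neighbourhood $O$ of the probes.

*Correcting the function elsewhere.* The vector
$$Y=\Big(x-\sum_i s_ip_i,\ \ S-1,\ \ \sum_ie_i-(1-\eta)\Big)$$
vanishes exactly at the probes. Indeed, $Y=0$ gives $S=1$ and $\sum_i\min(s_i,\eta)=\eta$. The largest $s_i$ exceeds $\eta$, so the others vanish and $x=p_i$.

Take $R>\max_i\|p_i\|_\infty$ and set
$$\rho=\sum_{l,\pm}\sigma(\pm Y_l-r)+\sum_{l,\pm}\sigma(\pm x_l-R),\qquad u=1-M\rho .$$
For small $r>0$, compactness gives $\rho>0$ outside $O$. As $\rho$ grows at least linearly, a large $M$ gives $u\le-(1+\|x\|)$ outside $O$. Near the probes, the neurons of $\rho$ are inactive and $u=1$.

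Let $F$ be the output of a copy of $\theta$ in which $M\sigma(u)$ is subtracted from each hidden preactivation. These neurons are inactive at the probes. Since all layers are Lipschitz, $|F-f|$ is at most a constant times $\sigma(u)$. Also $z_7-f$ vanishes on $O$ and grows at most linearly. Hence $|F-z_7|\le\frac M2|u|$ everywhere, for large $M$. The output of $\theta'$ is
$$z_7+\sigma(F-z_7-Mu)-\sigma(-Mu). \tag{2}$$
Where $u\ge0$ this equals $z_7=f$. Where $u<0$ it equals $F=f$. Both neurons in (2) are inactive at the probes.

*Arranging the layers.* The first layers compute the $s_i$, the $e_i$, $u$ and $F$. Wires carry $x$, and carry the $s_i$, $u$ and $F$ once they are available. The neurons $e_i$ and $\sigma(u)$ are never carried. They are recomputed in the layer preceding each use.

Each stage then takes two layers. The first holds its gates, and the second holds the wire of $z_k$ and the $e_i$. Beyond that, these layers hold only the wires of the $s_i$, $u$ and $F$. In particular, they do not carry $x$. The last hidden layer holds a wire of $z_7$ and the two neurons of (2).

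*Almost every input is regular.* Except for those of (2), each preactivation has the form $\alpha+\lambda\beta$, where $\lambda$ is one of $M,\eta,r,R$ and $\alpha,\beta$ do not depend on it. When it is chosen, $\lambda$ may vary in an interval. (For the gates, fix $M'$ for a whole interval of values of $M$.)

The functions $\alpha$ and $\beta$ vanish together only on a null set. In each case, either $\beta\in\{\pm1,-S\}$, or $\alpha\in\{h_i,1\}$, or $\alpha$ equals a preactivation of $\theta$ wherever $\beta=0$. The zero sets for different $\lambda$ are thus disjoint up to a null set, so all but countably many are null. We choose each constant accordingly. In particular $u\ne0$ almost everywhere, and the preactivations in (2) vanish only where $u=0$.

*The tangent space.* The derivative with respect to the weight from a unit $v$ to a unit $w$ is $Bv$, where $B$ is the derivative of the output with respect to the preactivation of $w$. A bias is the case $v=1$. Near $p_i$, the factor $B$ is a sum over paths of nonzero weights and active neurons.

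Call a hidden neuron *auxiliary* unless it belongs to a gate or to a wire of $x$ or of some $z_k$. A path from an auxiliary neuron to the output either meets a neuron of (2), or uses an edge from some $e_m$ to a gate that is off at $p_m$. At any probe, one end of such an edge is inactive. So $B=0$ when $w$ is auxiliary.

Moreover, near $p_i$, each auxiliary neuron equals a constant independent of $i$ plus a multiple of $h_i$. We may therefore treat the remaining cases modulo $\mathbb Rh_i$.

- If $w$ belongs to the gate $\Gamma_{kq}$, then $B=\pm P^i_kg^i_{kq}$, and $v$ is a fixed affine function of $z^i_{k-1}$.
- If $w$ is the active neuron of a wire of $z_k$, or the output (with $k=7$), then $B=P_k^i$. Here $v$ is a constant, or $g^i_{kq}$ times a fixed affine function of $z^i_{k-1}$, or $z_k^i$ plus a constant. Constants are assigned to the gate that is always on.
- If $w$ is the active neuron of a wire of $x_l$, then $B=P_0^i\sum_qg^i_{0q}\,\partial_l\Gamma_{0q}$, and $v$ is a fixed affine function of $x$.

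Each case has the form (1), and this form is preserved by linear combinations. ∎

### 3.3 Directions that can be removed

We now choose the scheme. Let $a_j\cdot x+b_j$ be the piece of $f$ on activation region $j$ of $\theta$. Let $J=\{1,2,3,5,6,7\}$. For a vector $c=(c_k)_{k\in J}$ of nonzero reals, put
$$C=\prod_{k\in J}c_k,\qquad C'=c_5c_6c_7,\qquad w=a_j/C,\qquad \beta=b_j/C'.$$
The piece is then computed by the stages
$$z_0=w\cdot x,\qquad z_4=z_3+\beta,\qquad z_k=c_kz_{k-1}\quad(k\in J).$$
Write $v_k$ for the parameter of stage $k$, namely $w$, $\beta$ or $c_k$. Write $Z_k[v_k]$ for the map of that stage, which depends affinely on $v_k$.

Fix a finite set $\mathcal C$ of vectors $c$. The values of $v_k$, over all $j$ and all $c\in\mathcal C$, generate a free abelian group. Choose a basis $(\varepsilon_m)$ of it, and an integer $\nu\geq1$ such that each value is $\sum_m n_m\varepsilon_m$ with $|n_m|\le\nu$. The coordinates $n_m$ extend to $\mathbb Q$-linear functions of $v_k$.

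Give stage $k$ the gate $Z_k[-\nu\sum_m\varepsilon_m]$, always on, and $2\nu$ copies of each gate $Z_k[\varepsilon_m]-Z_k[0]$. Switching on any $\nu+n_m$ gates of the $m$-th group, for each $m$, produces $Z_k[v_k]$. For each $j$, each $c\in\mathcal C$ and each such setting of all the switches, place **three** probes in region $j$. Let $\theta_{\mathcal C}$ be the network given by Theorem 2.

For fixed $j$ and $c$, we will average uniformly over the settings. Different groups are then independent. A switch in group $m$ has mean $(\nu+n_m)/(2\nu)$, and the product of two distinct switches in that group has mean
$$\frac{(\nu+n_m)(\nu+n_m-1)}{2\nu(2\nu-1)}. \tag{3}$$
The quantities $P_k$ and $z_k$ do not depend on the setting.

**Theorem 3.** *Every $\theta$ has an equivalent $\theta'$ with $T_\theta\cap T_{\theta'}=\mathcal I(f_\theta)$. Consequently, $\mathcal I(f)$ is the intersection of the tangent spaces of all networks computing $f$.*

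*Proof.* By Theorem 1, only one inclusion is needed. Let $\varphi\in T_\theta\cap T_{\theta_{\mathcal C}}$, with piece $\varphi_j=\dot a_j\cdot x+\dot b_j$ on region $j$.

At the three probes of one setting, the difference between $\varphi_j$ and the sum in (1) is the same affine function. It is a multiple of non-proportional functions $h_i$, so it is zero. Averaging gives, for all $j$ and all $c\in\mathcal C$,
$$\varphi_j=P_0\,\alpha(w)+\sum_{k=1}^7P_k\big(\gamma_k(v_k)\,z_{k-1}+\psi_k(v_k)\big). \tag{4}$$
Here $\alpha$ takes values in the affine functions of $x$, and $\gamma_k,\psi_k$ are real-valued. Each of these maps is a constant plus a $\mathbb Q$-linear map, and is independent of $j$ and $c$.

The elements of $T_\theta$ for which (4) is solvable on $\mathcal C$ form a subspace, which shrinks as $\mathcal C$ grows. Choose $\mathcal C$ to minimize its dimension, and take $\theta'=\theta_{\mathcal C}$. For our $\varphi$, the equations (4) are then solvable on every finite set of vectors $c$. Each equation is linear in finitely many unknowns, namely values of the maps at $0$ and on a $\mathbb Q$-basis. Such a system is unsolvable only if a finite combination of its equations reads $0=1$. So we may assume that (4) holds for all $c\in(\mathbb R^\times)^6$.

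Replace each $c_k$ by $t_kc_k$, with $t_k\in\mathbb Q^\times$. The right side of (4) becomes a Laurent polynomial in the $t_k$, and $\varphi_j$ equals its constant term. Note that $P_4z_3=a_j\cdot x$, and that
$$P_kz_{k-1}=(a_j\cdot x+\mathbf 1_{k\ge5}\,b_j)/c_k\qquad(k\in J).$$
Also $P_k\psi_k$ is proportional to $t_7$ for $k\in J\setminus\{7\}$. We obtain
$$\varphi_j=C\alpha(a_j/C)+\sum_{k\in J}\frac{\gamma_k(c_k)}{c_k}\big(a_j\cdot x+\mathbf 1_{k\ge5}\,b_j\big)+C'\psi(b_j/C')+r, \tag{5}$$
where $r$ is a constant and all maps are now $\mathbb Q$-linear. The term $\gamma_4(0)\,a_j\cdot x$ has been absorbed into $\alpha$. Absorbing further real-linear terms into $\alpha$ and $\psi$, we may assume $\gamma_k(1)=0$.

If $f$ is constant, (5) shows that $\varphi$ is constant, and we are done. Otherwise some $a_j\neq0$, and the coefficient of $x$ in (5) shows that $\sum_k\gamma_k(c_k)/c_k$ depends only on $C$. Setting all factors but one to $1$ shows that the $\gamma_k$ are a single map $D$. Setting all but two to $1$ gives
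$$\frac{D(st)}{st}=\frac{D(s)}s+\frac{D(t)}t .$$
Thus $D$ is a derivation.

Write $\alpha(w)=\alpha_1(w)\cdot x+\alpha_0(w)$. The Leibniz rule gives $Da_j=C\,D(a_j/C)+(DC/C)\,a_j$, and similarly for $b_j$ and $C'$. Subtracting these from (5),
$$\dot a_j-Da_j=C\,(\alpha_1-D)(a_j/C),$$
$$\dot b_j-Db_j-r=C\,\alpha_0(a_j/C)+C'\,(\psi-D)(b_j/C').$$
Since $C$ and $C'$ vary independently, each of the three terms on the right is constant. Hence $\alpha_1-D$ and $\alpha_0$ are real-linear on each line $\mathbb Ra_j$. Being additive, they are real-linear on the span of the $a_j$. The same holds for $\psi-D$ and the $b_j$.

So $\dot a_j-Da_j$ is a fixed linear function of $a_j$, and $\dot b_j-Db_j$ is a fixed affine function of $(a_j,b_j)$. On region $j$ we have $a_j=\nabla f$ and $b_j=f-x\cdot\nabla f$. Therefore $\varphi-Df\in\mathcal A(f)$. ∎

The answer thus depends on the arithmetic of the weights. For almost every $\theta$, the whole tangent space reappears in every equivalent network, of any width and depth. For weights that can be stored in floating point, at most $d^2+d+2$ dimensions do.

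### 3.4 Products of directions

The squared loss involves $T_\theta^2$, and an intersection of such spaces can be larger than the square of the intersection. This is why the scheme has three multiplicative stages on each side of stage 4: a product of two perturbations leaves a stage untouched on each side.

**Theorem 4.** *If $\theta$ has algebraic weights, it has an equivalent $\theta'$ with $T_\theta^2\cap T_{\theta'}^2=\mathcal A(f_\theta)^2$.*

*Proof.* Again only one inclusion is needed. Let $K\subset\mathbb R$ be a number field containing the weights, and take $\mathcal C\subset(K^\times)^6$. Let $\chi\in T_\theta^2\cap T_{\theta_{\mathcal C}}^2$. On region $j$ it is a polynomial $\chi_j$ of degree at most two.

Write $\chi$ as a sum of products of elements of $T_{\theta_{\mathcal C}}$, and replace each factor by its sum in (1). At a probe $p_i$, the result differs from $\chi_j$ by $h_i$ times an affine function. This difference is the same at the three probes of one setting. After homogenization it is a quadratic form with three pairwise non-proportional linear factors, so it vanishes. Averaging with (3) gives
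$$\chi_j=\sum_{k,k'}B_{kk'}(v_k,v_{k'})[\,y_k,y_{k'}],\qquad y_k=P_k\,(z_{k-1},1). \tag{6}$$
Each $B_{kk'}$ is a bilinear form whose coefficients are real polynomials of degree at most two in the rational coordinates of $(v_k,v_{k'})$. These polynomials do not depend on $j$ or $c$.

The pairs $(\chi,B)$ range over a finite-dimensional space that does not depend on $\mathcal C$, and (6) is linear in them. We can therefore choose a finite $\mathcal C$ such that (6) on $\mathcal C$ implies (6) on all of $(K^\times)^6$. Take $\theta'=\theta_{\mathcal C}$.

The embeddings $\tau:K\to\mathbb C$ form a basis of the $\mathbb Q$-linear maps from $K$ to $\mathbb C$. The right side of (6) is thus a polynomial, independent of $j$, in $x$ and the variables $\tau(w),\tau(\beta),\tau(c_k)$. The $y_k$ involve only the identity embedding.

Substitute $\tau(w)=\tau(a_j)/\tau(C)$ and $\tau(\beta)=\tau(b_j)/\tau(C')$. The result is a Laurent polynomial in the $\tau(c_k)$. These variables are an invertible linear transform of the rational coordinates of $c$, so their values are Zariski dense. Hence $\chi_j$ equals the constant term. A monomial contributes to it exactly when, for every $\tau$,
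$$\deg_{\tau(c_l)}=\begin{cases}\deg_{\tau(w)}, & l=1,2,3,\\ \deg_{\tau(w)}+\deg_{\tau(\beta)}, & l=5,6,7.\end{cases} \tag{7}$$

Take such a monomial from the term $(k,k')$. Choose $l\in\{1,2,3\}$ and $l'\in\{5,6,7\}$ outside $\{k,k'\}$. The factors $c_l,c_{l'}$ enter only through $y_k$ and $y_{k'}$. They therefore appear only with the identity embedding, and with degree at most two. By (7), $w$ and $\beta$ also appear only with the identity embedding, and $\deg_w+\deg_\beta\le2$. Furthermore, each monomial of $y_k$ or $y_{k'}$ that contains $x$ also contains $c_l$. So $\deg_x\le\deg_{c_l}=\deg_w$.

Taking real parts, $\chi_j$ is a fixed combination of monomials in $(a_j,b_j,x)$ with
$$\deg_a+\deg_b\le2,\qquad \deg_x\le\deg_a .$$
Each is a product of two of the functions $x_m\partial_kf$, $\partial_kf$, $f-x\cdot\nabla f$ and $1$, all of which lie in $\mathcal A(f)$. ∎

## 4 Deep rectified networks and invariant flatness

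### 4.1 Continuous measures

**Theorem 5.** *A continuous flatness measure is invariant if and only if there is a function $\Psi$ such that, for all $\theta$ and $\mu$,*
$$\Phi(\theta,\mu)=\Psi\big(f_\theta,\,G(f_\theta,\mu)\big).$$

*Proof.* A measure of this form is clearly invariant. Conversely, let $\Phi$ be invariant. Let $\theta,\tilde\theta$ compute $f$, and let $\mu,\tilde\mu$ be datasets for them with $G(f,\mu)=G(f,\tilde\mu)$. We must show that $\Phi(\theta,\mu)=\Phi(\tilde\theta,\tilde\mu)$.

*Algebraic weights.* Suppose that $\theta$ has algebraic weights. Theorem 4 gives $\theta_1,\theta_2$ computing $f$ with $T_{\theta_1}^2\cap T_{\theta_2}^2=\mathcal A(f)^2$. Let $U$ be the sum of the spaces $T^2$ of $\theta,\tilde\theta,\theta_1,\theta_2$. Let $\Omega$ be the set of inputs regular for all four.

The datasets in $\Omega$ define a convex set $\mathcal P$ of linear functionals $m$ on $U$. Since evaluations at points of $\Omega$ span $U^*$, this set has nonempty interior in the hyperplane $m(1)=1$.

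By invariance, the four networks give the same value $\Phi(m)$ at each $m\in\mathcal P$. By continuity in $H$, they also do so on the closure of $\mathcal P$. This value is determined by the restriction of $m$ to any one of the four spaces.

Let $\delta\in U^*$ vanish on $\mathcal A(f)^2$. The annihilator of an intersection is the sum of the annihilators, so $\delta=\delta_1+\delta_2$ with $\delta_i$ vanishing on $T^2_{\theta_i}$. In particular $\delta_i(1)=0$. For interior $m$ and small $|t|$,
$$\Phi(m)=\Phi(m+t\delta_1)=\Phi(m+t\delta_1+t\delta_2),$$
using $\theta_1$ for the first equality and $\theta_2$ for the second. Thus $\Phi$ is locally constant, hence constant, on the segment joining two interior points that agree on $\mathcal A(f)^2$. This extends to two points of the closure: mix both with the same interior point and let its weight tend to zero.

Now approximate the atoms of $\mu$ by points of $\Omega$. The elements of $U$ are locally bounded, so a subsequence converges to some $m$ in the closure of $\mathcal P$, which agrees with $\mu$ on $T_\theta^2$. Obtain $\tilde m$ from $\tilde\mu$ and $\tilde\theta$ in the same way. Then $m=\tilde m$ on $\mathcal A(f)^2$, so
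$$\Phi(\theta,\mu)=\Phi(m)=\Phi(\tilde m)=\Phi(\tilde\theta,\tilde\mu).$$

*Real weights.* Fix the two architectures and the numbers of atoms. Our hypotheses on $(\theta,\tilde\theta,\mu,\tilde\mu)$ are a first-order formula over the ordered field $\mathbb R$, with rational coefficients. Here "almost every input is regular" is expressed as density of the regular inputs, which is equivalent for piecewise affine functions.

By the Tarski–Seidenberg transfer principle (Bochnak et al., 1998, Chapter 5), such a formula has a real algebraic solution in every rational box in which it has a real solution. Our tuple is therefore a limit of algebraic tuples satisfying the same hypotheses. The Hessians converge because the atoms are regular, and continuity of $\Phi$ concludes the proof. ∎

Once $f$ is given, a continuous invariant measure can thus ignore every Hessian entry that involves a weight outside the first and last layers. A continuous measure that uses more than $G$ is not invariant, however it is normalized by the weights.

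Such a measure also sees little of the training set. By Carathéodory's theorem, every dataset has a reweighted subset of at most $\binom{d^2+d+3}{2}$ points with the same affine Hessian. All continuous invariant measures take the same value on this subset as on the full dataset. For $d=1$, ten points suffice, whatever the sizes of the network and the sample.

### 4.2 Discontinuous and approximately invariant measures

We can drop continuity, and weaken invariance, if the loss may couple examples, as least squares with correlated noise does. A *correlated loss* minimized at $f$ is
$$L(\tilde f)=\tfrac12Q_L(\tilde f-f),\qquad Q_L(\varphi)=\sum_k\lambda_k(\varphi)^2 .$$
The sum is finite, and each $\lambda_k$ is a finite linear combination of evaluations at inputs that are regular for the networks considered.

**Theorem 6.** *Let $\Phi\ge0$ be any flatness measure, and let $\kappa\ge1$. Suppose that*
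$$\Phi(\theta,\nabla^2L(\theta))\le\kappa\,\Phi(\theta',\nabla^2L(\theta'))$$
*for all equivalent $\theta,\theta'$ and all correlated losses minimized at $f_\theta$. If two such losses satisfy $Q_L=Q_{\tilde L}$ on $\mathcal I(f_\theta)$, then*
$$\Phi(\theta,\nabla^2L(\theta))\le\kappa^2\,\Phi(\theta,\nabla^2\tilde L(\theta)).$$

*Proof.* Take $\theta'$ from Theorem 3 and write $T_{\theta'}=\mathcal I(f_\theta)\oplus W$. Then $T_\theta\cap W=0$. Evaluations at inputs regular for both networks span the dual of $T_\theta\oplus W$. We can therefore replace each functional of $L$ and $\tilde L$ by one that is unchanged on $T_\theta$ and vanishes on $W$.

This leaves both Hessians at $\theta$ unchanged, and makes the two Hessians at $\theta'$ equal. Apply the hypothesis from $\theta$ to $\theta'$ with the first loss, and back with the second. ∎

For $\kappa=1$ and fixed $\theta$, the measure depends only on the restriction of $Q_L$ to $\mathcal I(f)$. Conversely, by Theorem 1, every function of $f$ and this restriction is an invariant flatness measure. For floating-point weights, only the affine directions remain, now without any continuity assumption.

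For example, the rank of $Q_L$ on $\mathcal I(f)$ is invariant. It equals the rank of the Hessian for almost every $\theta$, yet it is at most $d^2+d+2$ whenever $\theta$ is rational. In a wide generic network, this rank can exceed the size of the subset in Section 4.1, so it is not a function of $f$ and $G$. Continuity therefore cannot be removed from Theorem 5.

## 5 Allowing input preprocessing

The affine Hessian is built from input gradients, and Dinh et al. (2017, Section 5.2) observe that these depend on how the input is represented. We now require a measure to be insensitive to this choice too.

**Definition 5.** A flatness measure is *invariant to preprocessing* if $\Phi(\theta',\xi^{-1}\mu)=\Phi(\theta,\mu)$ whenever $\xi$ is a piecewise affine homeomorphism of $\mathbb R^d$, $f_{\theta'}=f_\theta\circ\xi$, and both datasets are regular. Here $\xi^{-1}\mu$ is the image of $\mu$ under $\xi^{-1}$.

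Taking $\xi$ to be the identity recovers Definition 1.

**Theorem 7.** *Let $d\ge2$, and let $\Phi$ be continuous and invariant to preprocessing. Then $\Phi(\theta,\mu)=\Phi(\theta,\tilde\mu)$ whenever the labels $f_\theta(x)$ have the same mean and variance under $\mu$ and $\tilde\mu$.*

*Proof.* We first show that $\xi$ can send any finite list of distinct points to any other list of the same kind and length, with any Jacobians of positive determinant. We use the elementary maps $x_k\mapsto x_k+\omega(x_l)$, with $l\neq k$, and $x_k\mapsto\omega(x_k)$. The function $\omega$ is piecewise affine, and is an increasing bijection in the second case.

Conjugating by a generic linear map of positive determinant, we may assume that the points of each list have distinct coordinates on every axis. Maps of the first kind then move the points to their targets, one coordinate at a time. Further elementary maps fix the points and multiply their Jacobians, independently, by transvections and positive diagonal matrices. These generate all matrices of positive determinant.

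Each elementary map takes one rectified layer, whose kinks can avoid the points. So $f\circ\xi$, where $f=f_\theta$, is computed by a network $\theta'$. Almost every input is regular for it, and so is each listed point whose target is regular for $\theta$.

If $f$ is constant, the claim follows directly from Theorem 5. Otherwise, mix both datasets with the same small atom at which $\nabla f\ne0$. By continuity, we may thus assume that they give positive masses $\pi,\tilde\pi$ to the set where $\nabla f\ne0$.

Split each atom in that set into $4d$ nearby regular atoms of equal mass and with the same label, all distinct across both datasets. This is possible because $d\ge2$. For each split atom of $\mu$, choose two generic orthonormal bases. Prescribe as preimages of its $4d$ points the vectors of these bases and their negatives.

Fix a unit vector $e$. Prescribe the Jacobians so that $\nabla(f\circ\xi)$ equals $\pi^{-1/2}e$ at the $2d$ points from the first basis, and $-\pi^{-1/2}e$ at the others. With the same $\xi$, do likewise for $\tilde\mu$, using $\tilde\pi$. Give the remaining atoms any other distinct preimages.

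In $G(f\circ\xi,\xi^{-1}\mu)$, the entries pairing a gradient term with $f\circ\xi$ or with $1$ cancel. The gradient block is $ee^T\otimes\operatorname{diag}(I_d/d,\,1)$. The remaining block holds the moments of the labels up to order two. The matrix for $\tilde\mu$ is therefore the same.

Theorem 5 and invariance to preprocessing give the claim for the split datasets. Letting the split atoms merge, continuity gives it for $\mu$ and $\tilde\mu$. ∎

All interpolating minima of one training problem share the same labels. A measure that meets both requirements therefore ranks these minima without using anything about the curvature that differs between them.

## 6 Discussion

Dinh et al. used observational equivalence to refute particular definitions of flatness. Imposed in full, the same requirement determines what a continuous Hessian-based definition can be: a property of the prediction function and of the second moments of its response to affine changes of the input and output. This does not deny that other measures can correlate with generalization among networks trained in a given way. It shows that such a measure also describes how the function was represented.

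Our results concern second-order measures, for fully connected networks with biases and scalar output. They do not classify measures that use higher derivatives or a neighbourhood of fixed radius. The equivalent networks we build are large, and our proofs give no bound on their size. Small architectures may have more invariants, and it remains open how quickly these disappear as width and depth grow.

## A Considering a single architecture

Definition 1 compares networks of different sizes. For a given function with algebraic weights, invariance within one large architecture already suffices.

**Theorem 8.** *Let $f$ be computed by a network with algebraic weights. Consider any architecture whose depth and hidden widths are large enough in terms of $f$. Let $\Phi$ be continuous in $H$ and invariant among the parameters of this architecture. Then, at the parameters computing $f$, the value $\Phi(\theta,\mu)$ depends only on $G(f,\mu)$.*

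*Proof.* Append to the given network a wire of its output, with a rational $M$ for which $\{f=-M\}$ is null. Call the result $\theta_1$, and obtain $\theta_2$ from it by Theorem 4.

Appending more wires with the same $M$ to $\theta_1$ leaves its tangent space unchanged. Indeed, the new derivatives are combinations of $1$ and $f$ restricted to $\{f>-M\}$ and to $\{f<-M\}$, which the first wire already provides.

Appending wires with a large generic constant to $\theta_2$ preserves (1), which is all that the proof of Theorem 4 uses. Adding neurons with zero weights and negative bias changes neither tangent space.

Both networks can thus be placed in the given architecture, with $T_{\theta_1}^2\cap T_{\theta_2}^2=\mathcal A(f)^2$. The first part of the proof of Theorem 5, which uses continuity only in $H$, now applies. ∎
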